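# A Short Proof of the Guarantee for Constrained Mixing Iterative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu, Robey, and Matni (2021) proved imitation loss bounds with no explicit dependence on the task horizon for Constrained Mixing Iterative Learning (CMILe). Their proof tracks distribution shift and the risk of a constrained empirical minimizer together, through a base case, an induction step, and a separate final epoch. We show that the analysis of the minimizer can be removed. Between stable policies, the closed-loop imitation loss increases by at most a constant times the length of the step, and CMILe's constraints already bound that length. One scalar recursion then yields all the bounds of the original theorem. The constants are smaller, and the bounds hold for any feasible choice of iterates.

## 1 Introduction

In imitation learning (IL), a policy is trained on one distribution of states and evaluated on the distribution that it generates itself. The CMILe algorithm of Tu et al. (2021) limits this mismatch. It starts at the expert $\pi_\star$ and repeatedly mixes a newly fitted policy $\hat\pi_k$ into the current policy $\pi_k$, subject to a trust-region constraint and a stability constraint. The main result of that paper, Theorem 3.1, bounds the closed-loop imitation loss of every iterate. Its safety and perception guarantees are derived from this theorem.

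The original proof is built on the decomposition

$$\pi_{k+1}-\pi_\star=(1-\alpha)(\pi_k-\pi_\star)+\alpha(\hat\pi_k-\pi_\star).$$

The last term calls for a risk bound on $\hat\pi_k$. This is obtained by passing to the sample, comparing $\hat\pi_k$ with a feasible competitor, passing back to the population, and invoking the induction hypothesis. The distribution shift is then controlled separately, through the length of the step $\pi_{k+1}-\pi_k$. The first and last epochs each receive their own version of the argument.

Since the step length has to be bounded in any case, we use instead

$$\pi_{k+1}-\pi_\star=(\pi_k-\pi_\star)+(\pi_{k+1}-\pi_k).$$

The step length now pays for both the change in actions and the change in visited states. This simplifies the proof in three ways.

- The risk of $\hat\pi_k$ never appears, so no optimality argument is needed.
- Uniform convergence is needed for one loss class per epoch instead of two.
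- The decomposition does not depend on the update rule, so one trajectory comparison replaces three.

We state the setting in §2 and the theorem in §3. Appendix A contains the complete proof, whose only external ingredient is McDiarmid's inequality.

### 1.1 Related Work

**Stability-Constrained Imitation Learning.** The algorithm and theorem are due to Tu et al. (2021). We keep three elementary ingredients of their proof and derive each again: viewing a policy change as an input to a stable system, bounding the loss by geometric decay, and their feasible point for the last epoch. The revised paper (Tu et al., 2022) works with the more general notion of incremental gain stability. Its multi-epoch theorem restricts the mixing rate and leaves constants unspecified, so it does not contain the statement proved here. We know of no other proof of the 2021 statement. Our comparison of proofs is with the 2021 appendix, and we have not examined the appendix of the revision. Pfrommer et al. (2022) and Ahn et al. (2022) analyze different algorithms that place no stability constraint on the learner.

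**Policy Mixing.** Bounding the effect of one small mixing step goes back to Kakade and Langford (2002). Starting at the expert, summing the degradation over iterations, and finally removing the expert is the scheme of SEARN (Daumé III et al., 2009) and SMILe (Ross and Bagnell, 2010). Le et al. (2016) give a horizon-free one-step bound for deterministic mixtures under a contraction condition. Their bound involves both a distance between policies and the loss of the newly fitted policy. Proposition A.1 belongs to this family of one-step bounds. Our contribution is the observation that the distance term alone proves the CMILe theorem.

## 2 Problem Formulation

We use the setting of Tu et al. (2021). The state $x_t\in\mathbb R^p$ and input $u_t\in\mathbb R^q$ obey

$$x_{t+1}=f(x_t)+g(x_t)u_t. \tag{2.1}$$

A policy $\pi:\mathbb R^p\to\mathbb R^q$ has closed-loop map $f^\pi_{\rm cl}(x):=f(x)+g(x)\pi(x)$. Write $\varphi_t^\pi(\xi)$ for the $t$-th iterate of this map starting at $\xi$. Initial states have law $\mathcal D$. For a horizon $T\ge1$, put

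$$\Delta_{\pi_1,\pi_2}(x):=g(x)(\pi_1(x)-\pi_2(x)),\qquad \ell_\pi(\xi;\pi_1,\pi_2):=\sum_{t=0}^{T-1}\|\Delta_{\pi_1,\pi_2}(\varphi_t^\pi(\xi))\|.$$

The quantity to be bounded is the closed-loop imitation loss

$$R(\pi):=\mathbb E_{\xi\sim\mathcal D}\,\ell_\pi(\xi;\pi,\pi_\star).$$

### 2.1 Regularity Assumptions

Only the following part of Assumption 2.4 of Tu et al. (2021) is needed.

**Assumption 2.1.** *The dynamics, the policy class $\Pi$, and the law $\mathcal D$ satisfy:*

*(a) $\Pi$ is convex, $f(0)=0$, and $\pi(0)=0$ for all $\pi\in\Pi$.*

*(b) $\|\xi\|\le B_0$ almost surely under $\mathcal D$.*

*(c) $\Delta_{\pi_1,\pi_2}$ is $L_\Delta$-Lipschitz for all $\pi_1,\pi_2\in\Pi$.*

### 2.2 Nonlinear Robust Stability

**Definition 2.2** (cf. Angeli (2002); Tu et al. (2021))**.** *Fix $\beta,\gamma>0$ and $\rho\in(0,1)$. A map $F$ is exponentially incrementally input-to-state stable (E-δISS) with these parameters if any sequences with $x_{t+1}=F(x_t)+v_t$ and $y_{t+1}=F(y_t)$ satisfy*

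$$\|x_t-y_t\|\le\beta\rho^t\|x_0-y_0\|+\gamma\sum_{s=0}^{t-1}\rho^{t-1-s}\|v_s\|\qquad(t\ge0). \tag{2.2}$$

Let $\Pi_\delta$ consist of those $\pi\in\Pi$ for which $f^\pi_{\rm cl}$ is E-δISS with parameters $(\beta,\rho,\gamma)$.

**Assumption 2.3.** *$\pi_\star\in\Pi_\delta$.*

We abbreviate

$$\kappa:=\frac{\gamma L_\Delta}{1-\rho},\qquad B:=\frac{\beta B_0L_\Delta}{1-\rho}.$$

## 3 Constrained Mixing Iterative Learning

Split $n$ independent draws from $\mathcal D$ into $E$ batches $\{\xi_i^k\}_{i=1}^m$, $0\le k\le E-1$, of size $m=n/E$. Epoch $k$ runs the policy $\pi_k$ from the states in batch $k$. For $h$ in the linear span of $\Pi-\Pi$, define

$$\|h\|_k:=\mathbb E_{\xi\sim\mathcal D}\sum_{t=0}^{T-1}\|(gh)(\varphi_t^{\pi_k}(\xi))\|,\qquad |h|_k:=\frac1m\sum_{i=1}^m\sum_{t=0}^{T-1}\|(gh)(\varphi_t^{\pi_k}(\xi_i^k))\|.$$

Both are seminorms. At $h=\pi-\pi'$ they are the population and sample means of $\ell_{\pi_k}(\cdot\,;\pi,\pi')$. In particular, $R(\pi_k)=\|\pi_k-\pi_\star\|_k$.

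Fix a mixing rate $\alpha\in(0,1]$ and let $w:=(1-\alpha)^E$. Set $w_k:=0$ for $k<E-1$ and $w_{E-1}:=w$. The update map of epoch $k$ is

$$U_k(\pi):=\frac{(1-\alpha)\pi_k+\alpha\pi-w_k\pi_\star}{1-w_k}.$$

In this notation, Algorithms 1 and 2 of Tu et al. (2021) read as follows.

> **Algorithm 1** (CMILe)
>
> **Input:** the batches, $\alpha$, $\pi_\star$, $(\beta,\rho,\gamma)$, and radii $c_1,\dots,c_{E-2}\ge0$.
>
> Set $\pi_0:=\pi_\star$ and $c_0:=0$. For $k=0,\dots,E-1$:
>
> 1. Roll out $\pi_k$ on batch $k$. If $k=E-1$, set $c_k:=\frac w\alpha|\pi_\star-\pi_k|_k$.
> 2. Choose $\hat\pi_k$ to minimize $|\pi-\pi_\star|_k$ subject to
> $$\pi\in\Pi,\qquad |\pi-\pi_k|_k\le c_k,\qquad U_k(\pi)\in\Pi_\delta. \tag{3.1}$$
> 3. Set $\pi_{k+1}:=U_k(\hat\pi_k)$.
>
> **Return** $\pi_E$.

As in the original analysis, $\hat\pi_k$ is selected without reference to later batches, and all selections and suprema are taken to be measurable.

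With independent $\xi_i\sim\mathcal D$ and independent uniform signs $\varepsilon_i$, let

$$\mathcal R_m(\Pi):=\sup_{\pi_d\in\Pi_\delta}\sup_{\pi_g\in\Pi}\mathbb E\sup_{\pi\in\Pi}\frac1m\sum_{i=1}^m\varepsilon_i\,\ell_{\pi_d}(\xi_i;\pi,\pi_g). \tag{3.2}$$

For a failure probability $\delta\in(0,1)$, let

$$\Gamma:=2\mathcal R_m(\Pi)+B\sqrt{\frac{\log(4E/\delta)}m},\qquad \bar c_k:=\sum_{i=1}^{k-1}c_i. \tag{3.3}$$

Thus $\Gamma$ is exactly the quantity $\Gamma_{n,E,\delta}$ of Tu et al. (2021).

**Theorem 3.1.** *Under Assumptions 2.1 and 2.3, suppose that $\alpha E\ge\log2$, $(1-\alpha)^E\le\alpha$, and $\kappa\ge2$. Then the constraints (3.1) are feasible in every epoch. The output $\pi_E$ is a convex combination of $\hat\pi_0,\dots,\hat\pi_{E-1}$, so evaluating it does not require the expert. With probability at least $1-\delta$, the following bounds hold simultaneously.*

- *For $k=1,\dots,E-1$,*
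$$R(\pi_k)\le\tfrac32\,\alpha\kappa\,(k\Gamma+\bar c_k). \tag{3.4}$$

- *The output satisfies*
$$R(\pi_E)\le6\,\alpha\kappa^2\,(E\Gamma+\bar c_{E-1}). \tag{3.5}$$

- *Under the additional condition*
$$\alpha E\ge\log(2+2\kappa), \tag{3.6}$$
*it also satisfies*
$$R(\pi_E)\le6\,\alpha\kappa\,(E\Gamma+\bar c_{E-1}). \tag{3.7}$$

*The same conclusions hold if step 2 selects any point satisfying (3.1), whether or not it is a minimizer.*

**Comparison with the original statement.** Theorem 3.1 of Tu et al. (2021) has constants $2$, $18$, and $12$ in place of $\frac32$, $6$, and $6$. Its hypotheses include all of ours. It also assumes a lower bound on $T$ and further regularity and normalization conditions, which we do not use. The original theorem therefore follows in full.

**The role of the objective.** It may seem surprising that the objective in step 2 can be ignored. The expert enters through the initialization: since $\pi_0=\pi_\star$ and $c_0=0$, the first fitted policy must have zero imitation loss on the first batch. The theorem bounds how far the later iterates can drift from there. It does not measure any improvement gained from later expert labels.

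**A single epoch.** Bounds (3.5) and (3.7) are two cases of one inequality, (A.5) below. When $E=\alpha=1$ we have $w=0$, and that inequality is already linear in $\kappa$. The gap between (3.5) and (3.7) is therefore not evidence that multiple epochs help. This agrees with the separate single-epoch bound of Tu et al. (2022).

## 4 Conclusion and Future Work

The CMILe guarantee follows from its constraints alone. Stability bounds the increase in loss by the step length, and the trust region bounds the step length up to sampling error. We have not treated the non-exponential stability regimes of Tu et al. (2022), nor their question of when CMILe provably outperforms behavior cloning.

## A Proof of Theorem 3.1

Throughout, $K:=1+\kappa$.

### A.1 Preliminary Results

The first proposition bounds the cost of one step.

**Proposition A.1.** *For all $\pi,\pi'\in\Pi_\delta$ and all $\xi$,*

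$$\ell_{\pi'}(\xi;\pi',\pi_\star)\le\ell_\pi(\xi;\pi,\pi_\star)+K\,\ell_\pi(\xi;\pi',\pi). \tag{A.1}$$

*Proof.* Let $x_t=\varphi_t^\pi(\xi)$, $y_t=\varphi_t^{\pi'}(\xi)$, and $v_t=\Delta_{\pi,\pi'}(x_t)$. Then $x_{t+1}=f^{\pi'}_{\rm cl}(x_t)+v_t$ and $x_0=y_0$, so summing (2.2) gives

$$\sum_{t<T}\|x_t-y_t\|\le\frac\gamma{1-\rho}\sum_{t<T}\|v_t\|.$$

The map $\Delta_{\pi',\pi_\star}$ is $L_\Delta$-Lipschitz and equals $\Delta_{\pi,\pi_\star}(x_t)-v_t$ at $x_t$. Hence

$$\|\Delta_{\pi',\pi_\star}(y_t)\|\le\|\Delta_{\pi,\pi_\star}(x_t)\|+\|v_t\|+L_\Delta\|x_t-y_t\|.$$

Sum over $t<T$ and use $\sum_{t<T}\|v_t\|=\ell_\pi(\xi;\pi',\pi)$. $\square$

The second proposition is the textbook uniform convergence bound (cf. Chapter 4 of Wainwright (2019)), which the original proof also uses. We include its derivation.

**Proposition A.2.** *Suppose that each $\pi_k$ lies in $\Pi_\delta$ and is independent of batch $k$. With probability at least $1-\delta$,*

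$$\big|\,\|\pi-\pi_k\|_k-|\pi-\pi_k|_k\,\big|\le\Gamma\qquad\text{for all }\pi\in\Pi,\ 0\le k\le E-1. \tag{A.2}$$

*Proof.* Condition on $\pi_k$, and write $\xi_i=\xi_i^k$ and $G_\pi=\ell_{\pi_k}(\cdot\,;\pi,\pi_k)$. Comparing with the zero trajectory in (2.2) gives $\|\varphi_t^{\pi_k}(\xi)\|\le\beta\rho^tB_0$ whenever $\|\xi\|\le B_0$. Since $\Delta_{\pi,\pi_k}$ is $L_\Delta$-Lipschitz and vanishes at $0$, we have $0\le G_\pi(\xi)\le B$ for such $\xi$.

For either sign, let $Z=\sup_{\pi\in\Pi}\pm\big(\mathbb EG_\pi-\frac1m\sum_iG_\pi(\xi_i)\big)$. Introduce independent copies $\xi_i'$ of the $\xi_i$. Jensen's inequality and the symmetry of each pair $(\xi_i,\xi_i')$ give

$$\mathbb EZ\le\mathbb E\sup_{\pi\in\Pi}\frac1m\sum_i\varepsilon_i\big(G_\pi(\xi_i')-G_\pi(\xi_i)\big)\le2\mathcal R_m(\Pi).$$

Changing one $\xi_i$ changes $Z$ by at most $B/m$. For any function of $m$ independent variables with this property, the inequality of McDiarmid (1989) states that $\mathbb P(Z>\mathbb EZ+Bs)\le e^{-2ms^2}$ for $s>0$. Thus $\mathbb P(Z>\Gamma)\le(\delta/(4E))^2\le\delta/(2E)$. A union bound over the two signs and $E$ epochs finishes the proof. $\square$

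### A.2 Proof of Theorem 3.1

The definition of $U_k$ rearranges to

$$(1-w_k)\,(U_k(\pi)-\pi_k)=\alpha(\pi-\pi_k)+w_k(\pi_k-\pi_\star). \tag{A.3}$$

**Feasibility.** Suppose $\pi_k\in\Pi_\delta$, as holds for $k=0$. The policy $\pi=\pi_k+\frac{w_k}\alpha(\pi_\star-\pi_k)$ lies in $\Pi$ by convexity, because $w_k\le\alpha$. Its distance $|\pi-\pi_k|_k$ is $0$ if $k<E-1$ and $c_{E-1}$ otherwise. By (A.3), $U_k(\pi)=\pi_k\in\Pi_\delta$. So (3.1) is feasible, and any feasible choice gives $\pi_{k+1}\in\Pi_\delta$.

**Removal of the expert.** Unrolling the updates, the term $(1-\alpha)^E\pi_0$ cancels against $w\pi_\star$. What remains is the convex combination

$$\pi_E=\frac{\alpha}{1-w}\sum_{k=0}^{E-1}(1-\alpha)^{E-1-k}\,\hat\pi_k.$$

**Loss bounds.** Each $\pi_k$ is stable and is chosen before batch $k$ is used, so Proposition A.2 applies. Work on the event (A.2), where the trust region in (3.1) gives $\|\hat\pi_k-\pi_k\|_k\le c_k+\Gamma$. Write $R_k=R(\pi_k)$. Taking expectations over $\xi$ in (A.1) and then using (A.3), we obtain in every epoch

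$$R_{k+1}-R_k\le K\|\pi_{k+1}-\pi_k\|_k\le\frac K{1-w_k}\big[\alpha(c_k+\Gamma)+w_kR_k\big]. \tag{A.4}$$

We have $R_0=c_0=0$, and $w_k=0$ before the last epoch. Summing (A.4) therefore gives

$$R_k\le K\alpha(k\Gamma+\bar c_k)\qquad(0\le k\le E-1).$$

Since $\kappa\ge2$ implies $K\le\frac32\kappa$, this proves (3.4).

In the last epoch, (A.2) at $\pi=\pi_\star$ gives $\alpha c_{E-1}\le w(R_{E-1}+\Gamma)\le wR_{E-1}+\alpha\Gamma$. Also $w\le e^{-\alpha E}\le\frac12$. Substituting both into (A.4),

$$R_E\le(1+4Kw)R_{E-1}+4K\alpha\Gamma\le\max\{4,\,1+4Kw\}\;K\alpha\,(E\Gamma+\bar c_{E-1}). \tag{A.5}$$

The maximum is at most $4\kappa$, because $1+4Kw\le1+3\kappa$. Under (3.6) we have $w\le1/(2K)$, and the maximum equals $4$. With $K\le\frac32\kappa$, these two cases give (3.5) and (3.7). $\square$
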